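# A Kolmogorov–Krein criterion for stable regularity of continuous time processes with periodically correlated increments observed with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction of a process with periodically correlated increments from noisy observations rests on the canonical factorization of an infinite spectral density matrix. This factorization exists when the observed increment process is regular. For continuous time periodically correlated processes having a spectral density, we find a necessary and sufficient condition for *stable* regularity, meaning regularity that survives all sufficiently small phase distortions. Krein's logarithmic integral of the partial spectral density must converge, and the high frequency tail must be trivial. The second requirement is automatic when there are finitely many cycle frequencies. If the integral diverges, arbitrarily small phase distortions make the process perfectly predictable. Without stability, no criterion in terms of determinants, eigenvalues or moduli of the entries exists. We also determine, up to the sharp factor $e^\gamma$ with $\gamma$ Euler's constant, the least prediction error over all phases and the least favourable error for a signal that passes through an unknown passive filter and is observed in stationary noise.

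## Introduction

This article concerns a continuous time signal $\xi(t)$ with periodically correlated increments, observed for $t<0$ in periodically correlated noise $\eta(t)$. Luz and Moklyachuk [16] reduce its prediction to a problem for infinite dimensional stationary sequences. Their formulas assume a minimality condition and, in their final form, a canonical factorization of the spectral density $p(\lambda)$ of the observed increments. We ask when this factorization exists.

For stationary processes the answer is the theorem of Kolmogorov and Krein [14]. A process with density $q$ is regular if
$$\int_{\mathbb R}\frac{\log q(\nu)}{1+\nu^2}\,d\nu>-\infty,$$
and perfectly predictable otherwise. For vector sequences of full rank, Wiener and Masani [22] and Helson and Lowdenslager [11] obtained a criterion in terms of $\log\det p$. Gladyshev [8] reduced periodically correlated sequences to vector stationary ones. See Szabados [20] for finite dimensional sequences of lower rank.

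In continuous time [9] the density $p(\lambda)$ is a trace class operator on an infinite dimensional space, so it has no bounded inverse. The theorem of Devinatz [4], which requires $\log\|p^{-1}\|\in L^1$, therefore never applies. For the same reason the minimality condition $\int\operatorname{Tr}p^{-1}<\infty$ of [16] cannot hold. Lax [15] showed that the finite dimensional criterion does not carry over directly to operators, and Douglas [5] gave sufficient conditions by comparison with a factorable density. Prediction of continuous time periodically correlated processes was studied by Makagon, Miamee and Salehi [17], and filtering by Dubovets'ka and Moklyachuk [7]. We know of no earlier necessary and sufficient condition of Krein's type for these processes.

Our criterion involves the *partial spectral density* $\rho(\nu)$. This is the power at frequency $\nu$ that remains after regression on all frequencies correlated with $\nu$. For every periodically correlated process with a spectral density, we prove that three properties are equivalent:

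- Krein's integral of $\rho$ converges.
- The process remains nonsingular under all sufficiently small phase distortions.
- The process has the covariance of a signal plus an uncorrelated regular stationary noise.

Additive stationary noise is thus the only stable source of unpredictability. We also identify the remote past for generic phases, which gives the criterion for stable regularity.

The word "stable" cannot be dropped. An amplitude modulated Ornstein–Uhlenbeck process is regular, yet arbitrarily small phase distortions make it singular. We do not characterize such unstable regularity.

The sufficiency part uses comparison, as in [5]. The new parts are the necessity and the two sharp error bounds. The proofs use Bang's choice of signs [2] and a category argument related to the genericity of cyclic vectors of the backward shift [6]. They also use Gaussian rounding. Its loss factor $e^\gamma$, and the role of equidistributed unit vectors as extremal examples, are known from the approximation of permanents [1, 3]. Domination by diagonal matrices belongs to the circle of ideas around Grothendieck's theorem [18].

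Sections 1 and 2 fix the spectral description and the prediction problem. Section 3 contains the criterion and two examples. Section 4 bounds the prediction errors, and Section 5 treats a minimax problem. Proofs are collected in the Appendix.

## 1. Periodically correlated processes and their spectral matrices

The period is $1$. The factor $1/2\pi$ is absorbed in $d\nu$, $\nu\in\mathbb R$, and in $d\lambda$, $\lambda\in[-\pi,\pi)$.

**Definition 1.1.** A measurable zero mean complex process $X$ with $\int_0^1\mathsf E|X(t)|^2dt<\infty$ is *periodically correlated* (PC) if its covariance is unchanged when both arguments increase by $1$.

Throughout, the generated stationary sequence $X(j+\cdot)$, with values in $L^2[0,1)$, is assumed to have a spectral density.

A *test function* is a transform $F(\nu)=\hat\phi(\nu)=\int\phi(t)e^{i\nu t}dt$, where $\phi\in L^2$ has compact support. Put
$$X[F]=\int\phi(t)X(t)\,dt,\qquad F_k=F(\lambda+2\pi k),\qquad \vec F(\lambda)=(F_k)_{k\in\mathbb Z}.$$
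The subscript $k$ has the same meaning for other functions of $\nu$. The numbers $F_k$ are the coordinates of $\sum_j\phi(j+u)e^{ij\lambda}$ in the orthonormal basis $e^{-i(\lambda+2\pi k)u}$ of $L^2[0,1)$. Consequently
$$\mathsf E|X[F]|^2=Q_p(F):=\int\langle p(\lambda)\vec F(\lambda),\vec F(\lambda)\rangle\,d\lambda,$$
where $p(\lambda)\ge0$ acts on $\ell^2(\mathbb Z)$ and has integrable trace. Up to transposition and a change of basis, this is the spectral density of the generated sequence.

A stationary process with density $q$ has $p=\operatorname{diag}\vec q$, and we denote this matrix simply by $q$. The process has *order at most $L$* if $p_{kn}=0$ for $|k-n|>L$. Finite order means finitely many cycle frequencies.

Fix a $2\pi$-periodic function $w\ge1+\operatorname{Tr}p$ that is integrable over a period. Let $L^2_w$ have the norm $\|F\|_w^2=\int|F|^2w\,d\nu$. Test functions are dense in this space and $Q_p(F)\le\|F\|_w^2$, so $X[F]$ extends to $L^2_w$. Let $\mathcal P$ be the closure of the test functions for which $\phi$ is supported in $(-\infty,0]$. Put
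$$H=\overline{X[L^2_w]},\qquad H_0(X)=\overline{X[\mathcal P]},\qquad S(X)=\bigcap_{j\ge0}\overline{X[e^{-ij\nu}\mathcal P]}.$$
The space $S(X)$ is the remote past. The process is *regular* if $S(X)=\{0\}$. It is *singular* if $S(X)=H$, which by periodicity is equivalent to $H_0(X)=H$.

Write $H^2_\pm$ for the Fourier transforms of $L^2(\mathbb R_\pm)$. Let $o(\nu)=\sum_{j\ge0}o_je^{ij\nu}$ be the periodic outer function with $|o|^2=w$.

**Lemma 1.1.** *For every $F\in L^2_w$, $\operatorname{dist}_w(e^{-iN\nu}F,\mathcal P)\to0$ as $N\to+\infty$. Moreover, $\mathcal P=\bar o^{-1}H^2_-$. A function $u\in L^2_{1/w}$ satisfies $\int h\bar u\,d\nu=0$ for all $h\in\mathcal P$ if and only if $u\in oH^2_+$.*

**Definition 1.2.** The *mean* and the *partial* spectral densities are
$$\mu_p(\lambda+2\pi k)=p_{kk}(\lambda),\qquad \rho_p(\lambda+2\pi k)=\inf\{\langle p(\lambda)v,v\rangle:\ v\in\ell^2,\ v_k=1\}.$$
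The *high frequency tail* is
$$\mathcal T=\bigcap_{n\ge1}\overline{\{X[F]:F=0\text{ on }[-n,n]\}}.$$

We have $0\le\rho_p\le\mu_p\in L^1(\mathbb R)$. The values of $1/\rho_p$ are the diagonal entries of the quadratic form $p^{-1}$, possibly infinite.

If $X$ has order at most $L$, then $\mathcal T$ is orthogonal to $X[F]$ for every compactly supported $F$. Hence $\mathcal T=\{0\}$. Also $p\le(2L+1)\mu_p$, so such a process has a mean square continuous version.

Put
$$\mathcal K(q)=\int\frac{\log q(\nu)}{1+\nu^2}\,d\nu .$$
We use Krein's theorem [14] in the following form. Let $0\le q\in L^1(\mathbb R)$. If $\mathcal K(q)>-\infty$, the stationary process with density $q$ is regular. Otherwise the test functions belonging to $\mathcal P$ are dense in $L^2(q)$.

Let $\mathcal G_-$ be the set of scalar densities $q\ge0$ with $\operatorname{diag}\vec q\le p$ almost everywhere. Equivalently, $\int|F|^2q\,d\nu\le Q_p(F)$ for all $F$. These are the densities of the stationary noises contained in $X$.

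**Lemma 1.2.** *Every $q\in\mathcal G_-$ satisfies $q\le\rho_p$. The function $\rho_p(\nu)/(2+2\nu^2)$ belongs to $\mathcal G_-$.*

For a measurable function $m$ with $|m|\le1$, the filtered process $X^m[F]=X[mF]$ is PC with density
$$p^m_{kn}=\bar m_k\,p_{kn}\,m_n .$$
If $|m|=1$, we call the filter a *phase distortion*. It preserves $H$, $\mathcal T$, $\mu_p$, $\rho_p$ and the order, and it leaves every stationary density unchanged. For $m=e^{i\theta}$ we write $X^\theta$ and $p^\theta$. Let $C_0$ be the Banach space of real continuous functions on $\mathbb R$ vanishing at infinity, with the uniform norm.

**Definition 1.3.** The process $X$ is *stably regular* (*stably nonsingular*) if $X^\theta$ is regular (nonsingular) for all $\theta$ in some neighbourhood of zero in $C_0$.

## 2. Processes with periodically correlated increments observed with noise

Let $d$ and $\tau$ be positive integers. Suppose that the increments
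$$\xi^{(d)}(t)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau)$$
form a PC process with density $f$. Our $f$ includes the factor $|1-e^{i\lambda\tau}|^{2d}\lambda^{-2d}$, which is written separately in [16]. Let $\eta$ be a PC process with density $g$, uncorrelated with $\xi$. The observed increments $X=\xi^{(d)}+\eta^{(d)}$ have density
$$p=f+|\chi|^2g,\qquad \chi(\nu)=(1-e^{-i\nu\tau})^d. \tag{1}$$
We take $w=1+\operatorname{Tr}f+4^d\operatorname{Tr}g$.

Consider the functional $A\xi=\int_0^\infty a(t)\xi(t)\,dt$, and put
$$b(t)=\sum_{k\ge0}\binom{k+d-1}{k}a(t+k\tau),\qquad t\ge0.$$
Extend $a$ and $b$ by zero. Assume that their $L^2[j,j+1]$ norms are summable in $j$. Then $\hat a$ and $B=\hat b$ belong to $L^2_w$.

By [16, Lemma 3.1], $A\xi$ differs from $X[B]-\eta[\hat a]$ by an integral of observed values. The estimate with spectral characteristic $h\in\mathcal P$ therefore has mean square error
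$$\Delta(h;f,g)=Q_f(F)+Q_g(\chi F-\hat a),\qquad F=B-h. \tag{2}$$
The optimal error is $\Delta(f,g)=\inf_{h\in\mathcal P}\Delta(h;f,g)$.

The canonical factorization of (1) used in [16, Section 4] corresponds to the Wold representation of the generated sequence. It exists exactly when $X$ is regular; see [13] and [16, Theorem 2.2]. In the present notation the minimality condition of [16] reads $\int_{\mathbb R}\rho_p^{-1}d\nu<\infty$, which is incompatible with $\rho_p\in L^1(\mathbb R)$. We replace it by
$$\mathcal K(\rho_p)>-\infty. \tag{3}$$

## 3. Regularity and factorization of spectral densities

**Theorem 3.1.** *Let $X$ be a PC process with spectral density $p$.*

*(a) If (3) holds, then $\mathcal T\ne H$ and $S(X^m)\subset\mathcal T$ for every measurable unimodular $m$. Moreover, $S(X^\theta)=\mathcal T$ for all $\theta$ in a dense $G_\delta$ subset of $C_0$.*

*(b) If (3) fails, then $X^\theta$ is singular for all $\theta$ in a dense $G_\delta$ subset of $C_0$. If $X$ is real, the same holds in the subspace of odd functions $\theta$, for which $X^\theta$ is real.*

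*(c) The process $X^m$ is nonsingular for some measurable unimodular $m$ if and only if $\mathcal K(\mu_p)>-\infty$.*

The necessity in (c) can also be obtained from the classical random shift of the time origin [12]. Theorem 3.1 and Lemma 1.2 give the criterion.

**Corollary 3.1.** *For a nonzero PC process $X$ with spectral density $p$, the following are equivalent:*

1. *$X$ is stably nonsingular.*
2. *Every phase distortion of $X$ is nonsingular.*
3. *Condition (3) holds.*
4. *$X$ has the covariance of the sum of a PC process and an uncorrelated nonzero regular stationary process.*

*Furthermore, $X$ is stably regular if and only if (3) holds and $\mathcal T=\{0\}$. In that case every phase distortion of $X$ is regular.*

For the density (1), Definition 1.2 gives $\rho_p\ge\rho_f+|\chi|^2\rho_g$. Since $\mathcal K(|\chi|^2)$ is finite, we obtain the following.

**Corollary 3.2.** *Let $\xi^{(d)}$ and $\eta$ have finite order, and suppose that they are not both zero. The density (1) and all its sufficiently small phase distortions admit canonical factorizations if and only if (3) holds. Either of the conditions $\mathcal K(\rho_f)>-\infty$ and $\mathcal K(\rho_g)>-\infty$ is sufficient.*

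Two lemmas lead to the necessity of (3). The first shows that, when $\rho_p$ is small, a function of large modulus can have small variance.

**Lemma 3.1.** *Let $F$ be bounded and vanish outside a set $\{|\nu|\le R,\ w\le R\}$. For every $\varepsilon>0$ there is $V\in L^2_w$ such that*
$$|V|\ge|F|,\qquad Q_p(V)\le2\int|F|^2(1+\nu^2)\rho_p\,d\nu+\varepsilon .$$

Denote the mean square error of predicting $X[F]$ from the past by
$$\sigma^2(p;F)=\inf_{h\in\mathcal P}Q_p(F-h).$$
The second lemma uses a faint echo to turn a function of small variance into a predictor.

**Lemma 3.2.** *Let $V\in L^2_w$. Let $\alpha$ be a continuous complex function with compact support and $|\alpha|\le\delta\le1/2$. For positive integers $N$ put*
$$\theta_N=2\arg(1+\bar\alpha e^{-iN\nu}).$$
*Then $\theta_N\in C_0$, $\|\theta_N\|_\infty\le3\delta$, and*
$$\limsup_{N\to\infty}\sigma^2(p^{\theta_N};\alpha V)\le Q_p(V).$$

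**Example 3.1.** Let $X(t)=\sin(\pi t)Y(t)$, where $Y$ is an Ornstein–Uhlenbeck process with density $q$. The processes $X$ and $Y$ have the same past, so $X$ is regular. It has order one, with
$$\langle p(\lambda)v,v\rangle=\frac14\sum_kq(\lambda+2\pi k+\pi)\,|v_{k+1}-v_k|^2 .$$
Taking for $v$ the indicator of $[-n,n]$ and letting $n\to\infty$ gives $\rho_p=0$. By Theorem 3.1(b), arbitrarily small phase distortions turn $X$ into a real, mean square continuous, singular process.

These distortions preserve the eigenvalues of $p(\lambda)$, all its principal minors, and the moduli of its entries. No condition on these quantities can therefore characterize regularity, even in order one.

**Example 3.2.** Determinants of sections of $p^{-1}$ cannot replace (3) either. Take integers $1=k_1<k_2<\cdots$. Put $(\Lambda v)_k=v_k-2v_{k-1}$ if $k_j<k<k_{j+1}$ for some $j$, and $(\Lambda v)_k=v_k$ otherwise. Let
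$$D=\operatorname{diag}(1+|k|),\qquad p=D^{-1}\Lambda^*\Lambda D^{-1}.$$
This matrix is tridiagonal and splits into finite invertible blocks. For $k_j\le k<k_{j+1}$,
$$(p^{-1})_{kk}=(1+k)^2\,(1+4+\dots+4^{k-k_j}).$$
Hence the process is stably regular exactly when $\sum_j\big((k_{j+1}-k_j)/k_j\big)^2<\infty$.

Since $\Lambda^{-1}$ is lower triangular with unit diagonal, the section of $p^{-1}$ on $[-n,n]$ always has determinant $\prod_{|k|\le n}(1+|k|)^2$. Take $k_j=2^{j-1}$ and apply Theorem 3.1(b). We obtain a singular process for which all these determinants equal those of the regular stationary density $D^{-2}$.

## 4. Mean square errors under phase distortions

For $B\in L^2_w$ put
$$\sigma_-^2(B)=\sup_{q\in\mathcal G_-}\sigma^2(q;B).$$
This is the prediction error of the least favourable stationary noise contained in $X$. Each $\sigma^2(q;B)$ is the value of a classical scalar problem. The next theorem is a quantitative form of the equivalence of statements 2 and 4 in Corollary 3.1. Here $\gamma$ is Euler's constant, so $e^\gamma=1.781\ldots$

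**Theorem 4.1.** *For every PC process with spectral density $p$ and every $B\in L^2_w$, the supremum defining $\sigma_-^2(B)$ is attained, and*
$$\sigma_-^2(B)\le\inf_{|m|=1}\sigma^2(p^m;B)\le e^\gamma\sigma_-^2(B). \tag{4}$$
*No smaller constant than $e^\gamma$ is valid for all $p$ and $B$. For processes of order at most one, the left inequality is an equality.*

## 5. Minimax (robust) prediction for an unknown filter

We return to the functional $A\xi$ and adopt the minimax approach of Grenander [10]. Let the noise be stationary, with scalar density $g\ge0$. Suppose that the signal to be predicted is the output of an unknown passive filter with a known input density $f$. Its admissible densities are then $f^m$, $|m|\le1$.

Let $\mathcal G_+$ consist of the scalar functions $G$ such that $\operatorname{diag}\vec G\ge f$ and $G/w$ is bounded. They are densities of stationary signals, possibly generalized ones, and (2) makes sense with $G$ in place of $f$. Put
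$$\Delta_+=\inf_{G\in\mathcal G_+}\Delta(G,g).$$

**Theorem 5.1.** *Under the assumptions of Section 2, with stationary noise,*
$$e^{-\gamma}\Delta_+\le\sup_{|m|\le1}\Delta(f^m,g)\le\inf_{h\in\mathcal P}\,\sup_{|m|\le1}\Delta(h;f^m,g)\le\Delta_+ . \tag{5}$$
*The constant $e^{-\gamma}$ in the first inequality cannot be increased, already for $g=0$.*

Thus scalar Wiener predictors designed for stationary majorants of $f$ come arbitrarily close to being minimax within the factor $e^\gamma$.

## Conclusions

Two logarithmic integrals govern the predictability of a PC process with a spectral density. If the integral of $\rho_p$ converges, the process contains a regular stationary noise and its remote past lies in the high frequency tail. If the integral of $\mu_p$ diverges, the process is singular for every phase. In the remaining case it is singular for generic phases and nonsingular for some measurable phase. We do not decide which alternative holds for a prescribed phase in that case.

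For signals and noises of finite order, this settles when the canonical factorization assumed in [16] for the observed increments exists stably. The extreme errors in Sections 4 and 5 are determined by scalar stationary problems up to the sharp factor $e^\gamma$.

## Appendix

For $|m|\le1$, the function $\sigma(p^m;\cdot)$ is a seminorm, and
$$\sigma(p^m;F)\le Q_p(mF)^{1/2},\qquad \sigma(p^m;F)\le\operatorname{dist}_w(F,\mathcal P). \tag{6}$$
If $c$ is $2\pi$-periodic, then $Q_p(cF)\le\|c\|_\infty^2Q_p(F)$. A standard complex Gaussian variable $Z$ satisfies $\mathsf E|Z|^2=1$ and $\mathsf E\log|Z|^2=-\gamma$.

We use the minimax theorem [19] in the following form. Suppose that a function is convex and continuous in one variable on a convex set, and affine and continuous in the other on a compact convex set. Then $\inf\max=\max\inf$.

### Proof of Lemma 1.1

Multiplication by $e^{-iN\nu}$ is an isometry of $L^2_w$, and it sends any given test function into $\mathcal P$ for large $N$. The first assertion follows by density.

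If $h$ is a test function supported in the past, then $\vec h$ is bounded. Therefore $\bar oh=\sum_j\bar o_je^{-ij\nu}h$ converges in $L^2$, and $\bar o\mathcal P$ is a closed subspace of $H^2_-$. The function $1/\bar o$ is bounded and its Fejér means are polynomials in $e^{-i\nu}$, so $h/\bar o\in\mathcal P$. Thus $\bar o\mathcal P=H^2_-$. The last assertion follows from $h\bar u=(\bar oh)\overline{(u/o)}$. ∎

### Proof of Lemma 1.2

If $q\in\mathcal G_-$, then $q_k|v_k|^2\le\langle pv,v\rangle$, so $q\le\rho_p$. For the second assertion, multiply the inequalities $(\rho_p)_k|v_k|^2\le\langle pv,v\rangle$ by $1/(2+2(\lambda+2\pi k)^2)$ and add them, using
$$\sum_k\frac1{1+(\lambda+2\pi k)^2}\le2. \tag{7}$$
∎

### Proof of Lemma 3.1

Put $W=(p+n^{-1}I)^{-1}$. The numbers $1/W_{kk}$ are the values of the partial density $\rho^{(n)}$ of $p+n^{-1}I$. They are at most $w$ and decrease to $\rho_p$ as $n\to\infty$.

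Fix $\lambda$. Among the finitely many vectors $x$ with $x_k=\pm|F_k|/W_{kk}$, choose one that maximizes $\langle Wx,x\rangle$. Taking the first maximizer in a fixed ordering of the signs makes the choice measurable. Reversing the sign of $x_k$ changes the form by
$$-4x_k\operatorname{Re}(Wx)_k+4x_k^2W_{kk},$$
which must be nonpositive. Hence $|(Wx)_k|\ge|F_k|$.

Set $\vec V=Wx$. These vectors are uniformly bounded, so $V\in L^2_w$. Also
$$\langle p\vec V,\vec V\rangle\le\langle Wx,x\rangle\le\Big(\sum_k|F_k|W_{kk}^{-1/2}\Big)^2 .$$
By (7) and the Cauchy–Schwarz inequality, $Q_p(V)\le2\int|F|^2(1+\nu^2)\rho^{(n)}d\nu$. It remains to take $n$ large. ∎

### Proof of Lemma 3.2

The function $\theta_N$ is continuous, has compact support, and satisfies $|\theta_N|\le2\arcsin\delta\le3\delta$. Write $z=e^{-iN\nu}$ and put
$$F_N=V\,\frac{z+\alpha}{1+\bar\alpha z}=\alpha V+(1-|\alpha|^2)V\sum_{j\ge1}(-\bar\alpha)^{j-1}z^j .$$
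The series converges in $L^2_w$ uniformly in $N$. By Lemma 1.1, $\operatorname{dist}_w(F_N-\alpha V,\mathcal P)\to0$.

Since $e^{i\theta_N}=(1+\bar\alpha z)/(1+\alpha\bar z)$, we have $e^{i\theta_N}F_N=zV$. The function $z$ is periodic and unimodular, so $Q_p(e^{i\theta_N}F_N)=Q_p(V)$. The assertion follows from (6). ∎

### Proof of Theorem 3.1

**(a), the inclusion.** Phase distortions preserve $\rho_p$ and $\mathcal T$, so we may take $m=1$. Put $q=\rho_p/(2+2\nu^2)$. Then $\mathcal K(q)>-\infty$, and $0<q\le w$ almost everywhere.

By Lemma 1.2, the map $X[F]\mapsto F$ extends to a nonzero contraction $J:H\to L^2(q)$. It sends $S(X)$ into the remote past of the stationary process with density $q$, which is zero by Krein's theorem. It suffices to prove that $\ker J=\mathcal T$.

Clearly $\mathcal T\subset\ker J$. Conversely, let $Y=\lim X[F^{(i)}]$ and $JY=0$. Fix $n$ and $\varepsilon>0$, and let $E$ be the periodic extension of the set
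$$\{\lambda:\ q(\lambda+2\pi k)\ge\varepsilon w(\lambda)\text{ for all }|k|\le n\}.$$
The map $X[F]\mapsto X[1_EF]$ defines an orthogonal projection $\Pi_E$ in $H$. We have
$$Q_p(1_E1_{[-n,n]}F^{(i)})\le\varepsilon^{-1}\int|F^{(i)}|^2q\,d\nu\to0 .$$
Thus $\Pi_EY$ is a limit of elements $X[F]$ with $F=0$ on $[-n,n]$. As $\varepsilon\to0$, $\Pi_EY\to Y$. Since $n$ is arbitrary, $Y\in\mathcal T$.

**(a), generic equality.** Fix $Y\in\mathcal T$ and $\varepsilon>0$. The set
$$\{\theta\in C_0:\ \operatorname{dist}(Y,H_0(X^\theta))<\varepsilon\} \tag{8}$$
is open, because the distance is an infimum of continuous functions of $\theta$. To prove that it is dense, it suffices to approximate $\theta=0$, since $X$ can be replaced by any $X^{\theta_0}$.

Let $n$ be even. By the definition of $\mathcal T$, there are $V^{(1)},\dots,V^{(n)}$ with disjoint compact supports such that $\|X[V^{(j)}]-Y\|<n^{-2}$. Put $V=\sum_j(-1)^jV^{(j)}$. Then $Q_p(V)^{1/2}<1/n$.

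Choose a continuous compactly supported $\alpha$ with $|\alpha|\le1/n$ that equals $(-1)^j/n$ on the support of $V^{(j)}$. Then $\alpha V=n^{-1}\sum_jV^{(j)}$. Let $\theta_N$ be as in Lemma 3.2. On each of these supports, $e^{i\theta_N}$ coincides with a periodic function that is within $3/n$ of $1$. Hence
$$\|X^{\theta_N}[\alpha V]-Y\|\le\frac3n(\|Y\|+1)+\frac1{n^2}.$$
By Lemma 3.2, $X^{\theta_N}[\alpha V]$ is within $1/n$ of $H_0(X^{\theta_N})$ for large $N$. Since $\|\theta_N\|_\infty\le3/n$, letting $n\to\infty$ proves density.

Intersect the sets (8) over a countable dense set of $Y\in\mathcal T$ and over rational $\varepsilon$. By Baire's theorem, $\mathcal T\subset H_0(X^\theta)$ on a dense $G_\delta$ set. Integer time shifts map $\mathcal T$ onto itself, so $\mathcal T\subset S(X^\theta)$ on that set.

**(b).** Let $B$ be the transform of a smooth function with compact support, and let $\varepsilon>0$. The set $\{\theta:\sigma(p^\theta;B)<\varepsilon\}$ is open. As before, to prove its density we need only find arbitrarily small elements in it.

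Fix $0<\delta\le1/2$. Krein's theorem, applied to $\rho_p$, gives a test function $h_1\in\mathcal P$ such that
$$\int|(1+i\nu)B-h_1|^2\rho_p\,d\nu<\varepsilon^2\delta^2/32 .$$
By Lemma 1.1, $h=h_1/(1+i\nu)$ belongs to $\mathcal P$. Let $F$ be the restriction of $B-h$ to $\{|\nu|\le R,\ w\le R\}$, with $R$ so large that $\|B-h-F\|_w<\varepsilon/4$.

Lemma 3.1, applied to $F/\delta$, gives $V$ with
$$|F|\le\delta|V|,\qquad Q_p(V)^{1/2}<\varepsilon/4 .$$
Approximating $F/V$, choose a continuous compactly supported $\alpha$ with $|\alpha|\le\delta$ and $\|F-\alpha V\|_w<\varepsilon/4$. By (6) and Lemma 3.2,
$$\limsup_{N\to\infty}\sigma(p^{\theta_N};B)\le3\varepsilon/4,\qquad\|\theta_N\|_\infty\le3\delta .$$
This proves density. Now intersect over rational $\varepsilon$ and over a countable family of such $B$ that is dense in $L^2_w$. We obtain $H_0(X^\theta)=H$ on a dense $G_\delta$ set.

If $X$ is real, then $Q_p$ is invariant under $F(\nu)\mapsto\overline{F(-\nu)}$, and $\rho_p$ and $w=1+\operatorname{Tr}p$ are even. It is enough to consider transforms $B$ of real functions. Then $h$ and $F$ can be taken invariant under this symmetry. Construct $V$ over $0<\lambda<\pi$ and extend it by the symmetry. The function $\alpha$ can then be taken invariant too, and $\theta_N$ is odd.

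**(c).** Identify $X[F]$ with $p^{1/2}\vec F\in L^2(d\lambda;\ell^2)$. For $\psi$ in the latter space, define $U\in L^2_{1/w}$ by $\vec U=p^{1/2}\psi$. Then
$$\langle X^m[F],\psi\rangle=\int F\,\overline{\bar mU}\,d\nu .$$
By Lemma 1.1, $X^m$ is nonsingular exactly when $0\ne\bar mU\in oH^2_+$ for some $\psi$. For a given $U$, a unimodular $m$ with this property exists exactly when $\mathcal K(|U|^2)>-\infty$. Indeed, this condition says that $|U/o|$ is the modulus of an outer function.

The bound $|U|^2\le\mu_p\|\psi(\lambda)\|^2$ proves necessity. For sufficiency, let $\mathbf e_j$ be the standard basis of $\ell^2$, let $Z_j$ be independent standard complex Gaussian variables, and take
$$\psi=\sum_j\frac{Z_j}{1+|j|}\,\frac{p^{1/2}\mathbf e_j}{\sqrt{p_{jj}}}.$$
Its norm is almost surely finite. The variable $U_k$ is complex Gaussian with variance at least $p_{kk}(1+|k|)^{-2}$. Therefore $\mathsf E\,\mathcal K(|U|^2)>-\infty$, and some realization has the required property. ∎

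### Proof of Theorem 4.1, apart from sharpness

If $q\in\mathcal G_-$ and $|m|=1$, then $Q_p(mF)\ge\int|F|^2q\,d\nu$. This gives the left inequality in (4).

*Duality.* For real $\varphi\in L^1(w\,d\nu)$ put
$$\Gamma(\varphi)=\inf\Big\{\sum_iQ_p(V^{(i)}):\ \sum_i|V^{(i)}|^2\ge\varphi\Big\},$$
where the infimum is over finite families in $L^2_w$. This functional is sublinear, and $0\le\Gamma(\varphi)\le\int\varphi^+w\,d\nu$. The linear functionals that it dominates are exactly the maps $\varphi\mapsto\int\varphi q\,d\nu$ with $q\in\mathcal G_-$. They form a weak* compact convex set. The Hahn–Banach theorem and the minimax theorem give
$$\inf_{F\in B+\mathcal P}\Gamma(|F|^2)=\inf_{F\in B+\mathcal P}\max_{q\in\mathcal G_-}\int|F|^2q\,d\nu=\max_{q\in\mathcal G_-}\sigma^2(q;B).$$
Thus, for any $c>\sigma_-^2(B)$, there are $F\in B+\mathcal P$ and finitely many $V^{(i)}$ such that
$$M:=\Big(\sum_i|V^{(i)}|^2\Big)^{1/2}\ge|F|,\qquad\sum_iQ_p(V^{(i)})<c .$$

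*Rounding.* Realize independent standard complex Gaussian variables $Z_i(z)$ on the unit circle with normalized Lebesgue measure. Put $V(\nu,z)=\sum_iZ_i(z)V^{(i)}(\nu)$.

Where $M(\nu)>0$, let $O(\nu,\cdot)$ be the outer function in the disc that has modulus $|V(\nu,\cdot)|$ and is positive at zero. Then $O(\nu,0)=e^{-\gamma/2}M(\nu)$. With $\alpha=F/M$, define
$$\Phi(\nu,z)=e^{\gamma/2}O(\nu,z)\,\frac{z+\alpha(\nu)}{1+\overline{\alpha(\nu)}z}=\sum_{j\ge0}\Phi^{(j)}(\nu)z^j,$$
and put $\Phi=0$ where $M=0$. We have
$$\Phi^{(0)}=F,\qquad|\Phi|=e^{\gamma/2}|V|\ \text{ for }|z|=1,\qquad\sum_j\|\Phi^{(j)}\|_w^2=e^\gamma\|M\|_w^2 .$$

Substitute $z=\omega e^{-iN\nu}$, where $|\omega|=1$ and $N$ is a positive integer. Denote the resulting functions of $\nu$ by $\Phi^\omega$ and $V^\omega$. For almost every $\omega$ there is a unimodular $m$ with $m\Phi^\omega=e^{\gamma/2}V^\omega$. By (6),
$$\inf_{|m|=1}\sigma(p^m;B)\le e^{\gamma/2}Q_p(V^\omega)^{1/2}+\operatorname{dist}_w(\Phi^\omega-F,\mathcal P). \tag{9}$$

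The coefficients $Z_i(\omega e^{-iN\nu})$ are periodic in $\nu$. Hence the mean of $Q_p(V^\omega)$ over $\omega$ equals $\sum_iQ_p(V^{(i)})<c$. By Parseval's identity, the mean square of the last term in (9) equals
$$\sum_{j\ge1}\operatorname{dist}_w^2(e^{-ijN\nu}\Phi^{(j)},\mathcal P).$$
This tends to zero as $N\to\infty$, by Lemma 1.1 and dominated convergence. Taking $L^2(d\omega)$ norms in (9) proves the right inequality in (4).

*Order one.* If $p$ is tridiagonal, choose the phases of a function $V$ with $|V|=M$ successively in $k$, so that $p_{k,k+1}V_{k+1}\bar V_k\le0$. By the Cauchy–Schwarz inequality,
$$\langle p\vec V,\vec V\rangle=\sum_kp_{kk}M_k^2-2\sum_k|p_{k,k+1}|M_kM_{k+1}\le\sum_i\langle p\vec V^{(i)},\vec V^{(i)}\rangle .$$
Repeat the rounding step with $V^\omega=V$ and $\Phi=M(z+\alpha)/(1+\bar\alpha z)$. The factor $e^{\gamma/2}$ in (9) is then absent. ∎

### Proof of Theorem 5.1, apart from sharpness

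The middle inequality in (5) is immediate. The last follows from $Q_f(mF)\le\int|F|^2G\,d\nu$ for $G\in\mathcal G_+$. We prove the first in three steps.

*Step 1: a convex class.* Let $\mathcal C$ be the set of measurable positive semidefinite matrices $C(\lambda)=(C_{kn}(\lambda))$ with unit diagonal. It is convex, and compact in the entrywise weak* topology of $L^\infty$. Cholesky factorization gives measurable functions $m^{(i)}$ with
$$C_{kn}=\sum_{i\ge1}\overline{m^{(i)}_k}\,m^{(i)}_n,\qquad\sum_i|m^{(i)}|^2=1 .$$
For the entrywise product $f\circ C$ we obtain
$$Q_{f\circ C}(F)=\sum_iQ_f(m^{(i)}F)\le\|F\|_w^2 . \tag{10}$$
This expression is continuous in $C$ when $F$ has compact support. By (10) it is continuous in $C$ for every $F\in L^2_w$.

We claim that
$$\inf_{G\in\mathcal G_+}\int|F|^2G\,d\nu\le\max_{C\in\mathcal C}Q_{f\circ C}(F). \tag{11}$$
Let $E_n$ be the projection onto the coordinates $|k|\le n$, and let $f^{(n)}=E_nfE_n$. Finite dimensional semidefinite duality [21] gives, for a vector $v$ in this block,
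$$\inf\Big\{\sum_{|k|\le n}G_k|v_k|^2:\ \operatorname{diag}(G_k)\ge f^{(n)}\Big\}=\max_C\langle(f^{(n)}\circ C)v,v\rangle .$$
There is no duality gap, since the problem on the left is strictly feasible.

Take $v=E_n\vec F(\lambda)$ and choose nearly optimal $G$ and $C$ measurably from countable dense sets. Extend $C$ by the identity outside the block. On the set of $\lambda$ where some $G_k$ exceeds a large constant, replace all $G_k$ by $w(\lambda)$. This increases the integral arbitrarily little and makes $G/w$ bounded. Finally,
$$f\le(1+\varepsilon)f^{(n)}+(1+\varepsilon^{-1})\,w\,(I-E_n).$$
Letting $n\to\infty$ and then $\varepsilon\to0$, and using (10), we obtain (11).

By (11) and the minimax theorem, there is $C\in\mathcal C$ such that
$$\Delta_0:=\Delta(f\circ C,g)\ge\Delta_+ .$$

*Step 2: the dual vector.* The number $\Delta_0$ is the least squared norm in the closure of the affine set
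$$\Big\{\Big(g^{1/2}(\chi F-\hat a),\ \big(f^{1/2}\overrightarrow{m^{(i)}F}\big)_{i\ge1}\Big):\ F\in B+\mathcal P\Big\}.$$
Let $\psi=(\psi_0,(\psi_i)_{i\ge1})$ be the element of least norm. Define
$$\vec U^{(i)}=f^{1/2}\psi_i,\qquad u'=\sum_i\overline{m^{(i)}}U^{(i)},\qquad u=u'+g^{1/2}\bar\chi\psi_0 .$$
The orthogonality conditions for $\psi$, together with Lemma 1.1, give
$$u\in oH^2_+,\qquad\int\varphi\,d\nu=\|\psi\|^2=\Delta_0,$$
where $\varphi=B\bar u-g^{1/2}\hat a\bar\psi_0\in L^1$. Also $|u'|\le M:=(\sum_i|U^{(i)}|^2)^{1/2}$.

*Step 3: rounding.* Divide $[-\pi,\pi)$ into $N$ equal intervals. Let $Z_i(\lambda)$ be periodic functions that are constant on these intervals, with all their values independent standard complex Gaussian variables. Put
$$\tilde\psi=\sum_{i\ge1}Z_i\psi_i,\qquad V=\sum_{i\ge1}Z_iU^{(i)},$$
so that $\vec V=f^{1/2}\tilde\psi$.

Let $O$ be the outer function in the upper half-plane, positive at the point $i$, whose modulus is $|V|/M$ where $M>0$ and $|Z_1|$ elsewhere. At each $\nu$ this is the modulus of a standard complex Gaussian variable. So $O$ is almost surely well defined and is the Poisson integral of its boundary values.

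Define $m$ by $\bar mV=Ou'$, with $m=0$ where $V=0$. Then $|m|\le1$. The vector $\Psi=(O\psi_0,\tilde\psi)$ satisfies $\mathsf E\|\Psi\|^2=\Delta_0$, and almost surely
$$\bar mV+g^{1/2}\bar\chi\,O\psi_0=Ou\in L^2_{1/w}.$$
The function $Ou/o$ belongs both to the Smirnov class and to $L^2$, hence to $H^2_+$. By Lemma 1.1, for every $F\in B+\mathcal P$ the scalar product of
$$\big(g^{1/2}(\chi F-\hat a),\ f^{1/2}\overrightarrow{mF}\big)$$
with $\Psi$ equals $\int\bar O\varphi\,d\nu$. Therefore
$$\Delta(f^m,g)\ge2e^{-\gamma/2}\operatorname{Re}\int\bar O\varphi\,d\nu-e^{-\gamma}\|\Psi\|^2 . \tag{12}$$

Fix $z$ in the upper half-plane. The Herglotz kernel representing $\log O(z)$ is bounded by a constant times $(1+\nu^2)^{-1}$. So $\log O(z)$ is a sum of $N$ independent terms, each of $L^2$ norm at most a constant times $1/N$. Its mean is $-\gamma/2$. Hence $O(z)\to e^{-\gamma/2}$ in probability as $N\to\infty$. Since $\mathsf E|O(z)|^2\le1$, also $\mathsf EO(z)\to e^{-\gamma/2}$.

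The boundary functions $\mathsf EO(\nu)$ are bounded by $1$, and Poisson kernels span a dense subspace of $L^1$. Thus these functions converge weak* to $e^{-\gamma/2}$. The expectation of the right side of (12) therefore tends to $e^{-\gamma}\Delta_0\ge e^{-\gamma}\Delta_+$. This proves (5). ∎

### Sharpness in Theorems 4.1 and 5.1

Take $B(\nu)=\sqrt{2y}/(y-i\nu)$ with $y>0$. In Section 2 this corresponds to a function $a(t)$ proportional to $e^{-yt}$. Put $s=|B|$. Then $dP=s^2d\nu$ is the Poisson probability measure for the points $\pm iy$.

If $F\in B+\mathcal P$, then $F/B$ belongs to the Hardy space $H^2(P)$ of the lower half-plane and equals $1$ at $-iy$. If $u\in H^2_+$, then $\int u\bar B\,d\nu=(u/B)(iy)$. Jensen's inequality gives
$$1\le\exp\int\log|F/B|^2dP,\qquad\Big|\int B\bar u\,d\nu\Big|^2\le\exp\int\log|u/B|^2dP . \tag{13}$$

Let $x$ be uniformly distributed on the unit sphere of $\mathbb C^r$, $r\ge2$. For a unit vector $c$, the variable $|\langle c,x\rangle|^2$ has the beta distribution with parameters $1$ and $r-1$. Hence
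$$\kappa_r:=\exp\mathsf E\log|\langle c,x\rangle|^2=\exp\Big(-\sum_{j=1}^{r-1}\frac1j\Big),\qquad r\kappa_r\to e^{-\gamma}.$$
Choose unit vectors $x_k$, $k\in\mathbb Z$, whose empirical distributions over $|k|\le n$ converge to the uniform distribution. Define $R(\lambda):\mathbb C^r\to\ell^2$ by $(Rc)_k=s_k\langle c,x_k\rangle$, and let $D=\operatorname{diag}(1+|k|)$.

We claim that for every $r$ and $\varepsilon>0$ there are $y,t>0$ with the following property. If $\vec V=Rc+tDv$, where $\|c(\lambda)\|\le\beta(\lambda)$ and $\|v(\lambda)\|\le\beta(\lambda)$, then
$$\exp\int\log|V/B|^2dP\le e^\varepsilon\kappa_r\int\beta^2d\lambda . \tag{14}$$
To see this, note that for $\delta>0$, wherever $\beta>0$,
$$\frac{|V_k|}{s_k}\le\beta\,\big(|\langle c/\beta,x_k\rangle|+\delta\big)\Big(1+\frac{t(1+|k|)}{\delta s_k}\Big).$$
We estimate the geometric means of the squares of the three factors with respect to $P$.

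As $y\to\infty$, the ratio of $s_k^2$ to $2y/(y^2+4\pi^2k^2)$ tends to $1$ uniformly in $k$ and $\lambda$. The latter weights are even, decrease in $|k|$, tend to zero, and have sum tending to $1$. The first factor therefore contributes at most $\int\beta^2dP$, which is asymptotic to $\int\beta^2d\lambda$ uniformly in $\beta$.

The same weights are mixtures of averages over $|k|\le n$. By equidistribution and equicontinuity,
$$\sum_ks_k^2\log(|\langle c,x_k\rangle|+\delta)^2\to\mathsf E\log(|\langle c,x\rangle|+\delta)^2$$
uniformly in $\lambda$ and $\|c\|\le1$. The supremum of the right side over $c$ tends to $\log\kappa_r$ as $\delta\to0$.

For fixed $\delta$ and $y$, the contribution of the third factor tends to $1$ as $t\to0$, by dominated convergence. Choosing $\delta$, then $y$, then $t$ proves (14).

*Theorem 4.1.* Take $p=(RR^*+t^2D^2)^{-1}$. It has bounded trace, since $p\le t^{-2}D^{-2}$. Every vector $\vec V\in\ell^2$ equals $Rc+tDv$, where
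$$c=R^*p\vec V,\qquad v=tDp\vec V,\qquad\|c\|^2+\|v\|^2=\langle p\vec V,\vec V\rangle .$$
Applying (13) and (14) to $V=mF$ gives
$$\inf_{|m|=1}\sigma^2(p^m;B)\ge e^{-\varepsilon}/\kappa_r .$$
On the other hand, $R^*pR\le I$. For every $q\in\mathcal G_-$ we therefore have
$$\sigma^2(q;B)\le\int s^2q\,d\nu\le\int\operatorname{Tr}(R^*pR)\,d\lambda\le r .$$
Any admissible constant in (4) is thus at least $e^{-\varepsilon}/(r\kappa_r)$. This tends to $e^\gamma$ as $r\to\infty$ and $\varepsilon\to0$.

*Theorem 5.1.* Take $f=RR^*$ and $g=0$. The weight $w$ is bounded, so $oH^2_+=H^2_+$. By Hilbert space duality, $\Delta(f^m,0)$ is the supremum of $|\int B\bar u\,d\nu|^2$ over the functions $u=\bar mU\in H^2_+$ with $\vec U=Rc$ and $\int\|c\|^2d\lambda\le1$. By (13) and (14),
$$\sup_{|m|\le1}\Delta(f^m,0)\le e^\varepsilon\kappa_r .$$
If $G\in\mathcal G_+$, then $R^*(\operatorname{diag}\vec G)^{-1}R\le I$. Taking traces gives $\int G^{-1}dP\le r$. For $F\in B+\mathcal P$, the Cauchy–Schwarz inequality now yields
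$$1=\Big|\int\frac FB\,dP\Big|^2\le r\int|F|^2G\,d\nu .$$
Hence $\Delta_+\ge1/r$. Any admissible constant in the first inequality of (5) is at most $e^\varepsilon r\kappa_r$, which tends to $e^{-\gamma}$. ∎
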